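\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}[proposition]{Remark}
\newtheorem{example}[proposition]{Example}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Sb}{\mathbb{S}}
\newcommand{\Sh}{\widehat{\mathbb{S}}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\pd}{\mathcal{P}^{BDF}}
\newcommand{\pc}{\mathcal{P}^{IPF}}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\blkdiag}{blkdiag}

\title{A Short Proof of the Spectral Estimates for\\
Active-Set Schur Complement Preconditioners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Porcelli, Simoncini and Tani introduced a factorized approximation to the
Schur complement in active-set Newton methods for optimal control with a
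diagonal mass matrix. They showed that, when the approximation is nonsingular,
the preconditioned eigenvalues lie in $[\frac12,1/(1+\alpha_{\min})]$, where
$\alpha_{\min}$ is the minimum of a Rayleigh quotient. We derive this theorem
from a plane rotation and the parallelogram law, treating control, mixed and
state constraints together and without assuming that the discrete differential
operator $L$ is invertible. The same identity gives their more explicit upper
bounds in a few lines. For mixed constraints and $L+L^T\succeq0$, it lowers
their constant $3$ to $2$ and extends the bound to all positive regularization
parameters, with a constant that depends only on those parameters and is
optimal under this hypothesis. The estimates for the full preconditioned
systems follow, with a correction to the intervals stated for the block
diagonal preconditioner.
\end{abstract}

\section{The problem}
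Let a state $\rm y$ and a control $\rm u$ be related by a linear
convection-diffusion equation in a domain $\Omega$. Porcelli, Simoncini and Tani
\cite{PST} study preconditioners for the problem
\begin{equation}\label{pb}
\min_{\rm y,u}\ \frac12\|{\rm y-y_d}\|^2_{L^2(\Omega)}
+\frac\nu2\|{\rm u}\|^2_{L^2(\Omega)}
\qquad\text{s.t.}\qquad
{\rm a}\le\alpha_u{\rm u}+\alpha_y{\rm y}\le{\rm b},
\end{equation}
where $\nu>0$, and $\alpha_u,\alpha_y\ge0$ are not both zero. The pairs
$(\alpha_u,\alpha_y)=(1,0)$, $(\epsilon,1)$ with $\epsilon>0$, and $(0,1)$ give
control constraints (CC), mixed constraints (MC) and state constraints (SC).

Their preconditioners replace a Schur complement $\Sb$ by a factorized matrix
$\Sh$. Their main theorem \cite[Proposition~4.4]{PST} says that, if the mass
matrix is diagonal and both $\Sh$ and the discrete differential operator $L$ are
nonsingular, then for every active set
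\begin{equation}\label{main}
\spec(\Sb,\Sh)\subset\Big[\frac12,\ \frac1{1+\alpha_{\min}}\Big],
\end{equation}
with $\alpha_{\min}>-1$ defined in (\ref{alpha}) below.

We give a simpler proof of (\ref{main}). After a diagonal scaling, each index
contributes two numbers $w_i,z_i$ to the quadratic forms of $\Sb$ and $\Sh$.
A rotation of the pair $(w_i,z_i)$ shows that an active index contributes the
\emph{same} square to both forms. An inactive index contributes $w_i^2+z_i^2$ to
the first form and $(w_i+z_i)^2$ to the second. This gives (\ref{main}) for all
three types of constraints at once, with no further hypothesis on $L$.

The same observation replaces the separate arguments used in \cite{PST} for the
explicit upper bounds, and it improves them. In the MC case with
$L+L^T\succeq0$, we obtain, for every mesh and every active set,
\begin{equation}\label{mc}
\spec(\Sb,\Sh)\subset
\Big[\frac12,\ 1+\frac12\Big(\frac{\epsilon}{\sqrt\nu}
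+\frac{\sqrt\nu}{\epsilon}\Big)\Big].
\end{equation}
For $\nu=\epsilon^2$, the case covered by \cite[Proposition~4.7]{PST}, this is
$[\frac12,2]$ in place of $[\frac12,3]$.

Section~\ref{sec:desc} defines the matrices, and Section~\ref{sec:over}
describes the earlier proofs. The new proof is in Section~\ref{sec:schur}, where
Propositions~\ref{prop:id} and \ref{prop:main} establish (\ref{main}) and the
explicit bounds follow. Section~\ref{sec:prec} passes to the full Newton matrix
and corrects the intervals in \cite[Proposition~5.1]{PST}, which can fail when
the active set is empty. Section~\ref{sec:ex} gives extremal examples, and
Section~\ref{sec:concl} concludes.

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\spec(X,Y)$ for
the set of eigenvalues of the pencil $Xx=\lambda Yx$. The relations $\succ$ and
$\succeq$ refer to positive definiteness and semidefiniteness. References to
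\cite{PST} are to its arXiv version dated May 22, 2015.

\section{Description of the matrices}\label{sec:desc}
The matrices of this section are those of \cite{PST}. We fix one Newton step and
drop its index.

\subsection{The Newton matrix}
Let $M\in\RR^{n\times n}$ be diagonal and positive definite (the lumped mass
matrix), and let $L\in\RR^{n\times n}$. Any hypothesis on $L$ will be stated
where it is used. Given the active set $\Ac\subset\{1,\dots,n\}$, let $P$ consist
of the rows of the identity indexed by $\Ac$. Then $\Pi=P^TP$ and $Q=I-\Pi$ are
the diagonal projectors onto the active and inactive indices. A step of the
active-set Newton method \cite{HIK} for the discretization of (\ref{pb}) solves a
system with the matrix
\[
J=\begin{bmatrix}A&B^T\\B&0\end{bmatrix},\qquad
A=\begin{bmatrix}M&0\\0&\nu M\end{bmatrix},\qquad
B=\begin{bmatrix}L&-M\\ \alpha_yP&\alpha_uP\end{bmatrix}.
\]

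\subsection{The Schur complement and its approximation}
Put $\delta=\alpha_y^2\nu+\alpha_u^2$, $E=\alpha_y\nu LM^{-1}-\alpha_uI$ and
$D=\delta PM^{-1}P^T$. One step of block elimination gives
\begin{equation}\label{S}
S:=BA^{-1}B^T
=\frac1\nu\begin{bmatrix}\nu LM^{-1}L^T+M&EP^T\\PE^T&D\end{bmatrix}
=\frac1\nu R\begin{bmatrix}\Sb&0\\0&D\end{bmatrix}R^T,
\end{equation}
where
\begin{equation}\label{Sb}
R=\begin{bmatrix}I&EP^TD^{-1}\\0&I\end{bmatrix},\qquad
\Sb=\nu LM^{-1}L^T+M-\frac1\delta E\,\Pi M\Pi\,E^T .
\end{equation}
Let $\gamma_1=\alpha_y^2\nu/\delta$ and $\gamma_2=\alpha_u^2/\delta$, so that
$\gamma_1+\gamma_2=1$. The approximation to $\Sb$ is
\begin{equation}\label{Sh}
\Sh=L_1M^{-1}L_1^T,\qquad
L_1=\sqrt\nu\,L(I-\gamma_1\Pi)^{1/2}+(I-\gamma_2\Pi)^{1/2}M .
\end{equation}
The upper end of (\ref{main}) is expressed through
$F=\sqrt\nu M^{-1/2}LM^{-1/2}$ and
\begin{equation}\label{GH}
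G=FQ+QF^T,\qquad
H=F(I-\gamma_1\Pi)F^T+(I-\gamma_2\Pi)+\sqrt{\gamma_1\gamma_2}\,(F\Pi+\Pi F^T).
\end{equation}

\section{Overview of the existing proofs}\label{sec:over}
Without inequality constraints, the approximation (\ref{Sh}) and the interval
$[\frac12,1]$ are due to Pearson and Wathen \cite{PW12,PW13}. Their matching
strategy approximates $XX^T+YY^T$ by $(X+Y)(X+Y)^T$. For any such pair, the lower
bound $\frac12$ is the inequality $\|p+q\|^2\le2\|p\|^2+2\|q\|^2$; see
\cite{PG,PW18} for general formulations. This is the shortest earlier argument
that we know, and we use the same inequality.

That argument applies directly when $\gamma_1\gamma_2=0$. However, if $X$ and $Y$
are the two summands of $L_1M^{-1/2}$ in (\ref{Sh}), then
\[
\Sb=XX^T+YY^T+\sqrt{\nu\gamma_1\gamma_2}\,(L\Pi+\Pi L^T),
\]
and for mixed constraints the last term is in general indefinite. The proof of
(\ref{main}) in \cite{PST} first expands $\Sb$ and $\Sh$ to compute their
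difference, and then distinguishes two cases. For $\gamma_2\ne1$ it applies a
congruence with $(I-\gamma_2\Pi)^{-1/2}$, expands again, and completes a matrix
square using the reflection $2\Pi-I$. For $\gamma_2=1$ that congruence is not
available, and one with $F^{-1}$ is used. Our proof needs neither congruence and
has no cases, because the indefinite term is never separated from the square to
which it belongs.

The explicit upper bounds of \cite{PST} use further tools. The bound $3$ rests on
two norm estimates, one of them for the Cayley transform of $F$
\cite[Lemma~4.6]{PST}. Boundedness as $\nu\to0$ in the CC case
\cite[Proposition~4.9]{PST} uses an eigenvector or Jordan basis of $F^{-1}Q$.
Porcelli, Simoncini and Stoll \cite[Proposition~4.2]{PSS} take the same route for
sparse controls. Below, each of these two arguments is replaced by one chain of
scalar inequalities.

\section{A new analysis of the active-set Schur complement}\label{sec:schur}
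Put $s=\sqrt{\gamma_1}$ and $c=\sqrt{\gamma_2}$, so that $s^2+c^2=1$. With each
$x\in\RR^n$ we associate
\[
z=M^{1/2}x,\qquad w=F^Tz=\sqrt\nu\,M^{-1/2}L^Tx,\qquad r=\Pi(cw+sz).
\]

\begin{proposition}\label{prop:id}
For every $x\in\RR^n$,
\begin{alignat}{2}
x^T\Sb x&=\|Qw\|^2+\|Qz\|^2+\|r\|^2&&=z^THz,\label{id1}\\
x^T\Sh x&=\|Qw+Qz\|^2+\|r\|^2&&=z^T(H+G)z.\label{id2}
\end{alignat}
\end{proposition}

\begin{proof}
We have $\delta^{-1/2}M^{1/2}E^Tx=sw-cz$, so the definitions (\ref{Sb}) and
(\ref{GH}) read
\[
x^T\Sb x=\|w\|^2+\|z\|^2-\|\Pi(sw-cz)\|^2=z^THz .
\]
Applying the rotation identity $w_i^2+z_i^2=(sw_i-cz_i)^2+(cw_i+sz_i)^2$ at each
active index gives (\ref{id1}). The two square roots in (\ref{Sh}) are $Q+c\Pi$
and $Q+s\Pi$. Hence $x^T\Sh x$ is the squared norm of
\begin{equation}\label{v}
v:=M^{-1/2}L_1^Tx=Q(w+z)+r .
\end{equation}
The two summands are orthogonal and $z^TGz=2w^TQz$, which gives (\ref{id2}).
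\end{proof}

The next statement is \cite[Proposition~4.4]{PST} without the hypothesis that $F$
is nonsingular.

\begin{proposition}\label{prop:main}
Let $\Sh$ be nonsingular. Then $H\succ0$,
\begin{equation}\label{alpha}
\alpha_{\min}:=\min_{z\ne0}\frac{z^TGz}{z^THz}>-1,
\end{equation}
and $\spec(\Sb,\Sh)\subset[\frac12,\Lambda]$, where
$\Lambda:=1/(1+\alpha_{\min})$ is itself an eigenvalue.
\end{proposition}

\begin{proof}
By (\ref{id1}), (\ref{id2}) and the parallelogram law,
\[
2\,x^T\Sb x-x^T\Sh x=\|Qw-Qz\|^2+\|r\|^2\ge0 .
\]
Thus $\Sb\succeq\frac12\Sh\succ0$, which proves the lower bound and $H\succ0$.
Dividing (\ref{id2}) by (\ref{id1}) gives
$1+\alpha_{\min}=\min_{x\ne0}x^T\Sh x/x^T\Sb x$. This number is positive and is
the reciprocal of the largest eigenvalue of $(\Sb,\Sh)$.
\end{proof}

This completes the proof of the main theorem. We turn to the explicit upper
bounds. Proposition~\ref{prop:id} and the definitions of $w$ and $z$ give
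\begin{equation}\label{diff}
x^T(\Sb-\Sh)x=-2\,w^TQz,\qquad w^Tz=\sqrt\nu\,x^TLx .
\end{equation}
So $\Sb=\Sh$ if every index is active, and $\Sb\preceq\Sh$ if no index is active
and $L+L^T\succeq0$. These are the two extreme cases treated in
\cite[Corollaries~4.3 and 4.5]{PST}, the second being due to \cite{PW13}. For an
arbitrary active set we have the following bound.

\begin{proposition}\label{prop:mc}
Let $L+L^T\succeq0$ and $\gamma_1\gamma_2>0$. Then $\Sh$ is nonsingular and
\[
\spec(\Sb,\Sh)\subset\Big[\frac12,\ 1+\frac1{2\sqrt{\gamma_1\gamma_2}}\Big].
\]
In particular, $\spec(\Sb,\Sh)\subset[\frac12,2]$ if $\gamma_1=\gamma_2=\frac12$.
\end{proposition}

\begin{proof}
By (\ref{diff}) we have $w^TQz+w^T\Pi z\ge0$. Using this, and then
$4p^Tq\le\|p+q\|^2$ with $p=c\Pi w$ and $q=s\Pi z$, we get
\[
x^T(\Sb-\Sh)x=-2\,w^TQz\le2\,w^T\Pi z\le\frac{\|r\|^2}{2cs}
\le\frac{x^T\Sh x}{2cs}.
\]
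It remains to check nonsingularity. If $x^T\Sh x=0$, this chain and (\ref{id1})
force $Qz=0$ and $r=0$. Then $0=z^Tr=c\,w^Tz+s\|z\|^2\ge s\|z\|^2$, so $x=0$.
The lower bound is in Proposition~\ref{prop:main}.
\end{proof}

In the MC case $\sqrt{\gamma_1\gamma_2}=\epsilon\sqrt\nu/(\nu+\epsilon^2)$, and
we obtain (\ref{mc}).

For the CC and SC cases, when $L+L^T\succ0$, we use the number
\[
\mu=\min_{x\ne0}\frac{x^TLx}{\|M^{-1/2}L^Tx\|\,\|M^{1/2}x\|}.
\]
It is the cosine of $M^{-1/2}L^TM^{-1/2}$ in the sense of Gustafson \cite{Gus}.
It is positive by compactness of the unit sphere, and it depends on neither $\nu$
nor $\Ac$, although it may depend on the mesh. The next statement contains
\cite[Proposition~4.9]{PST}, where the same $\zeta$ is written in terms of $L$
and $M$. The first estimate comes from the triangle inequality, as it does there.
The simplification lies in the bound on $\zeta$.

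\begin{proposition}\label{prop:ccsc}
In the CC and SC cases, if $\Sh$ is nonsingular, then every
$\lambda\in\spec(\Sb,\Sh)$ satisfies $\lambda\le\zeta^2+(1+\zeta)^2$, where
\[
\zeta=\|(F+Q)^{-1}F\|\quad\text{\rm(CC)},\qquad
\zeta=\|(I+FQ)^{-1}\|\quad\text{\rm(SC)}.
\]
If $L+L^T\succ0$, then in both cases $\Sh$ is nonsingular and $\zeta\le1/\mu$,
for every $\nu>0$ and every active set. In the SC case, for any fixed $L$ and
$M$, $\zeta\to1$ as $\nu\to0$.
\end{proposition}

\begin{proof}
Let $(f,g)=(w,z)$ in the CC case and $(f,g)=(z,w)$ in the SC case. Then
$r=\Pi f$, so (\ref{v}) and (\ref{id1}) become
\[
v=f+Qg,\qquad x^T\Sh x=\|v\|^2,\qquad x^T\Sb x=\|f\|^2+\|v-f\|^2 .
\]
The matrix in the definition of $\zeta$ is the transpose of the map $v\mapsto f$.
Hence $\zeta=\max_{x\ne0}\|f\|/\|v\|$, and the bound on $\lambda$ follows.
If $L+L^T\succ0$ and $x\ne0$, then $f,g\ne0$ and
\[
\|g\|\,\|v\|\ge g^Tv=w^Tz+\|Qg\|^2\ge\mu\,\|f\|\,\|g\| .
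\]
So $\|v\|\ge\mu\|f\|>0$, which shows that $\Sh$ is nonsingular and
$\zeta\le1/\mu$. The last claim holds because $F\to0$ as $\nu\to0$.
\end{proof}

\section{Estimates for the preconditioned Newton matrix}\label{sec:prec}
Let $\widehat S=\frac1\nu R\,\blkdiag(\Sh,D)\,R^T$. The block diagonal and
indefinite preconditioners of \cite{PST} are
\[
\pd=\begin{bmatrix}A&0\\0&\widehat S\end{bmatrix},\qquad
\pc=U\begin{bmatrix}A&0\\0&-\widehat S\end{bmatrix}U^T,\qquad\text{with}\quad
U=\begin{bmatrix}I&0\\BA^{-1}&I\end{bmatrix}.
\]
The passage from $(\Sb,\Sh)$ to $J$ is standard (see \cite{FRSW} for the block
diagonal case), and we include it to keep the proof self-contained. Write
$\varphi_\pm(t)=\frac12(1\pm\sqrt{1+4t})$ for the roots of
$\lambda(\lambda-1)=t$.

\begin{proposition}\label{prop:J}
Let $\Sh$ be nonsingular and $\Lambda=1/(1+\alpha_{\min})$. Then
\begin{align*}
\spec(J,\pc)&\subset\{1\}\cup\Big[\frac12,\Lambda\Big],\\
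\spec(J,\pd)&\subset\Big\{1,\frac{1\pm\sqrt5}2\Big\}
\cup\Big[\varphi_-(\Lambda),\frac{1-\sqrt3}2\Big]
\cup\Big[\frac{1+\sqrt3}2,\varphi_+(\Lambda)\Big],
\end{align*}
and both numbers $\varphi_\pm(\Lambda)$ belong to $\spec(J,\pd)$.
\end{proposition}

\begin{proof}
Cancelling the common factor $R$ in $S$ and $\widehat S$ and using
Proposition~\ref{prop:main}, we find
$\Lambda\in\spec(S,\widehat S)\subset\{1\}\cup[\frac12,\Lambda]$. Since
$J=U\blkdiag(A,-S)U^T$, cancelling $U$ gives the first inclusion.

The equations for an eigenvector $(q,p)$ of $(J,\pd)$ are
\[
B^Tp=(\lambda-1)Aq,\qquad Bq=\lambda\widehat Sp .
\]
For $\lambda\ne1$ they are equivalent to $q=A^{-1}B^Tp/(\lambda-1)$ and
$Sp=\lambda(\lambda-1)\widehat Sp$. So the eigenvalues other than $1$ are exactly
the numbers $\varphi_\pm(t)$ with $t\in\spec(S,\widehat S)$. The remaining claims
follow, as $\varphi_+$ increases and $\varphi_-$ decreases.
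\end{proof}

\begin{remark}\label{rem:corr}
The inclusion for $\pc$ is the one in \cite[Proposition~5.1]{PST}. For $\pd$, the
intervals printed there are $\varphi_\pm([\frac14,\Lambda^2])$, whereas ours are
$\varphi_\pm([\frac12,\Lambda])$.

If $\Lambda\ge1$, our intervals are smaller and the printed statement follows.
This covers every nonempty active set, because a vector $z\neq0$ with $Qz=0$ has
$z^TGz=0$, so that $\alpha_{\min}\le0$.

If $\Lambda<1$, the printed statement is false, since the eigenvalue
$\varphi_+(\Lambda)$ lies strictly between $\varphi_+(\Lambda^2)$ and
$\frac12(1+\sqrt5)$. For instance, $n=1$, $L=M=\nu=1$ and $\Ac=\emptyset$ give
$\Sb=2$, $\Sh=4$ and $\Lambda=\frac12$. Thus Proposition~\ref{prop:J} implies the
printed statement in every case in which that statement is true. The discrepancy
is only an extra squaring of the endpoints. The corresponding bounds in
\cite[Theorem~4.4(i)]{PSS} do not have it.
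\end{remark}

\section{Extremal examples}\label{sec:ex}
The following examples show that neither end of the interval in
Proposition~\ref{prop:mc} can be improved under its hypotheses. They are
algebraic examples, and a particular discretization may have a smaller spectral
interval. In both, $M=I$, so that $z=x$.

\begin{example}
Let $\sqrt\nu L=I$ and suppose that some index is inactive. If $x\ne0$ and
$\Pi x=0$, then $Qw=Qz=x$ and $r=0$. Hence $x^T\Sb x/x^T\Sh x=\frac12$.
\end{example}

\begin{example}
Let $\gamma_1\gamma_2>0$, $n=2$, $\Ac=\{2\}$ and $t=\sqrt{s/c}$. Take
\[
\sqrt\nu\,L^T=\begin{bmatrix}0&-t\\t&0\end{bmatrix},\qquad
x=\begin{bmatrix}t\\1\end{bmatrix},\qquad\text{so that}\qquad
w=\begin{bmatrix}-t\\t^2\end{bmatrix},\qquad
r=\begin{bmatrix}0\\2s\end{bmatrix}.
\]
Then $L+L^T=0$ and $Q(w+z)=0$, and Proposition~\ref{prop:id} gives
\[
\frac{x^T\Sb x}{x^T\Sh x}=\frac{2t^2+4s^2}{4s^2}
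=1+\frac1{2\sqrt{\gamma_1\gamma_2}} .
\]
Replacing $L$ by $L+\eta I$ and letting $\eta\downarrow0$ shows that the constant
remains optimal if one requires $L+L^T\succ0$.
\end{example}

\section{Conclusions}\label{sec:concl}
For a diagonal mass matrix, the quadratic forms of $\Sb$ and $\Sh$ are sums of
squares whose terms agree at the active indices. The main theorem of \cite{PST}
then reduces to the parallelogram law at the inactive ones. When $L+L^T\succeq0$,
one more scalar inequality gives the optimal mesh-independent bound for mixed
constraints. When $L+L^T\succ0$, the Cauchy--Schwarz inequality gives a bound for
control and state constraints that is uniform in $\nu$ and in the active set. We
do not claim that this last bound is independent of the mesh.

\end{document}
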